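\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Sharp Threshold for the Snowball Effect\\ in Pairwise Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entity resolution system that merges matching records can be nearly perfect on a small dataset and collapse a larger one into a giant cluster. We determine the dataset size at which this happens, up to a factor $1+o(1)$, for general monotone match rules in the Fellegi--Sunter model of independent comparisons. Pairwise precision tends to one below this size and to zero above it. The collapse size has an explicit formula, and it can be smaller than that of connected components by an unbounded factor. We also show that the collapse can be predicted from labeled pairs alone, with an optimal number of labels. A special case gives the sharp threshold for jigsaw percolation on any fixed number of random graphs, which was known only for two.
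\end{abstract}

\section{Introduction}
Entity resolution (ER) groups the records of a dataset by the person or object they describe. A pairwise ER system repeatedly finds two records that match and replaces them by their merge. In a common design the merge keeps every value, and composite records are compared by their closest values on each feature.

Table~\ref{tab:example} shows the risk. Suppose agreement on two features is a match. Records $r_1$ and $r_2$ describe one person and are correctly merged. Record $r_3$ describes someone else and matches neither of them, but it does match their merge. The new composite holds still more values and attracts still more records.

\begin{table}[h]
\centering
\caption{A false match created by a correct merge}
\label{tab:example}
\begin{tabular}{|c|l|l|l|l|}\hline
Record&Name&Street&Phone&Born\\ \hline
$r_1$&Ann Lee&Elm&555-0101&1970\\ \hline
$r_2$&Ann Cole&Oak&555-0101&1970\\ \hline
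$r_3$&Ann Lee&Oak&555-0177&1991\\ \hline
\end{tabular}
\end{table}

Barnes, Miller and Dubrawski \cite{BMD} observed this snowball effect as they added entities to a test set. They bounded precision in terms of a validation set of labeled pairs. Their bound involves the fraction of output pairs that match directly, which is known only once the full dataset has been resolved, and it makes no claim about matches of composite records. This leaves two questions. At what size does a given system snowball? Can labeled pairs predict it?

We answer both when the comparisons of non-matching pairs are independent. Let $\varphi(t)$ be the probability that $t$ random non-matching pairs, pooled together, supply enough evidence for a match, and let $\psi=-\ln(1-\varphi)$. The usual false match rate is $\varphi(1)$. In the simplest case of one record per entity, the collapse occurs at the number of entities $N$ where
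\[
\int_N^\infty \sup_{t}\big(t-n\psi(t)\big)\,\frac{dn}{n}
\]
falls below $\ln N$. Table~\ref{tab:thresholds} gives some consequences.

\begin{table}[h]
\centering
\caption{Asymptotic value of $N\varphi(1)$ at which a giant cluster appears, for $w$ records per entity and independent features that rarely agree by chance. The first row is the Erd\H{o}s--R\'enyi threshold. The others follow from Corollary~\ref{cor:power}.}
\label{tab:thresholds}
\begin{tabular}{ll}\hline
System&Critical $N\varphi(1)$\\ \hline
Connected components of direct matches&$1/w^2$\\
Merge on agreement in 2 of $d$ features&$1/(4w^4\ln N)$\\
Merge on agreement in 3 of $d$ features&$16/(27w^6\ln^2N)$\\
Merge on agreement in $r$ of $d$ features&$(r-1)^{2r-2}/(r^rw^{2r}\ln^{r-1}N)$\\ \hline
\end{tabular}
\end{table}

We make three contributions.
\begin{enumerate}
\item Sharp Performance Bounds: We find the collapse size for monotone rules on a bounded number of features, which may be continuous and correlated, and for any bounded distribution of entity sizes. At that size precision drops from $1-o(1)$ to $O(1/N)$.
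\item Optimal Validation: A test on $M$ labeled pairs predicts the outcome for $N$ entities whenever $M/N\to\infty$. No test can do so in general with $M=O(N)$.
\item Explicit Thresholds: We evaluate the formula for $r$-of-$d$ rules and for jigsaw percolation with any fixed number of colors. The latter settles the sharp threshold question of Cooley and Guti\'errez \cite{CG}, and shows that the form they conjectured needs a correction.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bounds} proves the main theorem, Section~\ref{sec:validation} treats validation, and Section~\ref{sec:apps} gives applications, including a bound that does not assume independent comparisons.

\section{Related Work}\label{sec:related}
Benjelloun et al.\ \cite{Swoosh} introduced the match and merge framework and its ICAR properties: idempotence, commutativity, associativity and representativity. The last says that a merge never destroys a match, and it is the property behind the snowball. Barnes et al.\ \cite{BMD} showed that connected components optimizes their bound among ICAR systems. Our results measure how much scale is lost by merging more aggressively. Recent experiments report both giant clusters \cite{Pavani} and match rates that rise with the size of a composite \cite{Han}. Limits on the accuracy of model-based linkage, a different question, are proved in \cite{Steorts,Johndrow}. Our model is that of Fellegi and Sunter \cite{FS}, with the independence across pairs that is customary in likelihood-based linkage \cite{Sadinle}.

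The closest mathematical work concerns jigsaw percolation \cite{BCDS,GS}. There, several graphs of different colors share $N$ vertices, and two clusters merge when an edge of every color joins them. For two binomial random graphs, Bollob\'as, Riordan, Slivken and Smith \cite{BRSS} found the order of the threshold and a bottleneck at clusters of size $\Theta(\ln N)$. Cooley, Kapetanopoulos and Makai \cite{CKM} proved that the critical product of the two edge probabilities is $1/(4N\ln N)$, by enumerating minimal percolating configurations. For more colors the threshold was known up to a constant factor \cite{CG}.

Our proof of collapse builds on known ideas. It uses repeated attempts as in \cite{BRSS}, and the independent activation times of \cite{Scalia,JLTV}. Similar large deviation barriers govern processes that add one vertex at a time \cite{COW,AK,ZWX}. The main new step is in the other direction. Lemma~\ref{lem:key} shows, for every rule at once, that merges between composites cannot lower the barrier to leading order. It replaces enumeration by a supermartingale.

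\section{Sharp Bounds of Performance}\label{sec:bounds}
A dataset has $N$ entities, and entity $x$ is a set of $w_x$ records. There are $(1+o(1))\pi_wN$ entities of size $w$, where $\pi$ is a fixed distribution on $\{1,\dots,W\}$. Sums over $w$ run over the support of $\pi$.

Every unordered pair of records has a \emph{comparison value}. A \emph{rule} is a measurable way of accepting or rejecting finite multisets of such values, with three properties. The empty multiset is rejected. An accepted multiset stays accepted when values are added. Every accepted multiset contains an accepted one with at most $d$ elements. Two disjoint sets of records \emph{match} if the multiset of comparison values between them is accepted.

The main example is the \emph{closest feature} rule used in \cite{BMD}. A comparison value is a vector of $d$ similarity scores, and a classifier is applied to the coordinatewise maximum. Any non-decreasing classifier is allowed, such as logistic regression with non-negative weights.

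The system starts from single records and merges matching clusters until none remain. If a partition has no two matching blocks, then by induction every cluster ever formed lies in one of its blocks. So the output is the finest such partition, whatever the order of merges. Call a set \emph{spanned} if the system, run on that set alone, returns one cluster. Output clusters are spanned, every spanned set lies in an output cluster, and two matching spanned sets have a spanned union. We use the following notation.

\begin{description}
\item[$R,\ S$] The record pairs that share an output cluster, and those that share an entity. Precision is $|R\cap S|/|R|$ and recall is $|R\cap S|/|S|$.
\item[$\varphi(t)$] The probability that the comparison values of $t$ independent non-matching pairs are accepted, for integers $t\ge0$.
\item[$\psi(t)$] $-\ln(1-\varphi(t))$.
\item[$G(y,t)$] $\sum_w\pi_w\,w\,e^{wy}\,\psi(wt)$, for real $y\ge0$.
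\item[$a(n,y)$] $\sup_{t\in\{0,1,2,\dots\}}\,[\,t-nG(y,t)\,]$, for real $n>0$.
\item[$B(n)$] The \emph{barrier} $\int_0^\infty a(n,y)\,dy\in[0,\infty]$. It is non-increasing in $n$.
\item[$N^*$] The \emph{collapse size} $\sup\{n\ge1: B(n)\ge\ln n\}$.
\item[$\ell,\ \Lambda(t)$] Abbreviations for $\ln N$ and $NG(0,t)$.
\end{description}

We let $N\to\infty$, and \emph{whp} means with probability tending to one. The rule and the law of the comparison values, and hence $N^*$, may depend on $N$. The parameters $d,W,\pi$ and the constant $K$ below are fixed. We assume:
\begin{enumerate}
\item[(A1)] Comparison values of records from different entities are i.i.d., and independent of the values within entities.
\item[(A2)] $0<\varphi(d)\le K\varphi(1)$.
\item[(A3)] Whp all but $o(N)$ entities are spanned.
\end{enumerate}
Assumption (A3) says that the system resolves almost every entity correctly in isolation. Assumption (A2) allows correlated features but excludes those whose agreements are nearly incompatible. It always holds, with $K=d^d$, for closest feature rules with independent features: the maximum of $d$ vectors takes each coordinate from one of them, and each of the $d^d$ choices has the law of a single vector.

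\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $N\varphi(1)\to0$, and fix $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] If $N\le(1-\varepsilon)N^*$, then whp every cluster has $O(\ln N)$ records and $|R\setminus S|=o(N)$.
\item[(ii)] If $N\ge(1+\varepsilon)N^*$, then whp some cluster has $\Omega(N)$ records.
\end{enumerate}
Hence, if $\pi_1<1$, whp recall is $1-o(1)$, and precision is $1-o(1)$ in case (i) and $O(1/N)$ in case (ii).
\end{theorem}

The last sentence follows from (A3) and $|S|=\Theta(N)$. The condition $N\varphi(1)\to0$ is necessary for precision to tend to one, since otherwise there are $\Omega(N)$ false direct matches along a subsequence. The theorem therefore decides when the system is asymptotically perfect, except in the window $N=(1+o(1))N^*$.

To read the formula, note that a composite of $t$ records attracts about $\Lambda(t)$ records. While $\Lambda(t)<t$ it keeps growing only by luck. The proof shows that near the threshold one entity starts a snowball with probability $e^{-B(N)}$, to leading order in the exponent, and there are $N$ entities that may try.

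Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,K,W,\pi,\varepsilon$ and on constants declared fixed. We always take $N$ large.

\subsection{The Barrier}

\begin{lemma}\label{lem:growth}
The ratio $\psi(t)/t$ is non-decreasing, so $\psi$ is superadditive. Also $\varphi(t)\le K(et/s)^d\varphi(s)$ for $1\le s\le t$.
\end{lemma}

The first statement is a discrete form of a classical fact in reliability theory \cite{BEM}.

\begin{proof}
If $t+1$ values are rejected, so is each of their $t+1$ subsets of size $t$. Finner's inequality \cite{Finner} states that $\E\prod_i f_i\le\prod_i(\E f_i^t)^{1/t}$ for non-negative functions of independent variables, when each variable enters $t$ of the functions. Applied to indicators it gives $1-\varphi(t+1)\le(1-\varphi(t))^{(t+1)/t}$, which is the first statement.

Let $d\le s\le t$. An accepted sample of size $t$ has an accepted subset of size $d$. A random subset of size $s$ contains it with probability $\binom sd/\binom td\ge(s/et)^d$. Thus $\varphi(t)\le(et/s)^d\varphi(s)$. For $s<d$, compare $\varphi(t)$ with $\varphi(d)$ and use (A2).
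\end{proof}

Since $\varphi(1)=o(1/N)$, for arguments up to any fixed power of $\ell$ we have $\varphi=o(1)$ and $\psi=(1+o(1))\varphi$. In that range
\begin{equation}\label{eq:poly}
N\varphi(t)\le\Lambda(t)\le CN\varphi(t),\qquad \Lambda(t)\le C(t/s)^d\Lambda(s)\quad(1\le s\le t).
\end{equation}
For all $t$, the ratio $\Lambda(t)/t$ is non-decreasing, and
\begin{equation}\label{eq:shift}
e^hG(y,t)\le G(y+h,t)\le e^{Wh}G(y,t)\qquad(h\ge0).
\end{equation}

\begin{lemma}\label{lem:barrier}
Fix $L\ge1$, let $k_0=\lceil L\ell\rceil$, and suppose $A=nG(0,k_0)/k_0\ge1$. Then the supremum defining $a(n,y)$ has a smallest maximizer $\tau_n(y)<k_0$, which is non-increasing in $y$, and
\[
a(n,y)\le C\ell\,(Ae^y)^{-1/d}.
\]
If also $B(n)\ge\ell/2$, then $a(n,0)\ge c\ell$.
\end{lemma}

\begin{proof}
For $t\ge k_0$ we have $nG(y,t)\ge At\ge t$, so these $t$ do no better than $t=0$. The smallest maximizer is non-increasing because $G(y',t)-G(y,t)$ is non-decreasing in $t\le k_0$ when $y'>y$. If $t<k_0$ gives a positive value, then \eqref{eq:poly} and \eqref{eq:shift} give $k_0>nG(y,t)\ge ce^yAk_0(t/k_0)^d$. This bounds $t$, and hence $a(n,y)$. Finally, $B(n)\le Ya(n,0)+C\ell e^{-Y/d}$ for every $Y$. Choose $Y$ to make the last term at most $\ell/4$.
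\end{proof}

\subsection{Below the Collapse Size}

In this subsection we start the system with every entity already merged, and \emph{spanned} refers to that system. This can only coarsen the output, so it suffices for (i). Let $X_k$ be the number of output clusters with at least $k$ records.

\begin{lemma}\label{lem:key}
Fix $Y>0$. Let $W\le k\le\ell^2$ satisfy $\Lambda(k)\le k$, let $\tau:[0,Y]\to\{0,\dots,k\}$ be non-increasing, and put
\[
H(\tau)=\int_0^Y\big[\tau(y)-NG(y,\tau(y))\big]\,dy.
\]
Then $\E X_k\le CN\exp(-H(\tau)+o(1)k)$, where $o(1)$ tends to zero with $N$, uniformly in $k$ and $\tau$.
\end{lemma}

A cluster can be assembled from many composites in many orders. Each composite, however, starts from a match between two entities, and such matches are rare. We fix these starting matches and grow all the composites together.

\begin{proof}
\emph{Step 1: Runs.} Number the entities. A \emph{run} is specified by a root $i$ and a set $\sigma$ of $m\ge0$ disjoint pairs from $\{1,\dots,i-1\}$, called seeds. It uses only the entities $1,\dots,i$. It fails at once unless the two entities of every seed match.

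The run maintains disjoint \emph{groups} of entities, initially the seeds and $\{i\}$. Other entities are \emph{fresh}. An entity in a group is \emph{waiting} or \emph{explored}, and initially all are waiting. The \emph{core} of a group is the set of records in its explored entities. The \emph{clock} is the total size of all cores. The run repeats the first applicable move below, breaking ties lexicographically by smallest entity numbers.
\begin{enumerate}
\item Test two non-empty cores that have not been tested against each other in their present form. If they match, unite their groups.
\item Test a fresh entity against a non-empty core that it has not been tested against in its present form. If they match, the entity joins that group and waits.
\item Explore a waiting entity, choosing $i$ only if no other is waiting.
\end{enumerate}
It succeeds as soon as there is exactly one group and this group has between $k$ and $3k$ records. It fails if, before then, no move applies or the groups hold more than $3k$ records in total. Groups are always spanned.

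\emph{Step 2: Every cluster counted by $X_k$ contains the root of a successful run.} Let $U$ be such a cluster. Let $i$ be least such that $U\cap\{1,\dots,i\}$ contains a spanned set with at least $k$ records. That set contains $i$. So the cluster $D$ of $i$ in the resolution of $\{1,\dots,i\}$ lies in $U$ and has at least $k$ records. The set $D\setminus\{i\}$ is a union of clusters $D_1,\dots,D_q$ of the resolution of $\{1,\dots,i-1\}$, each with fewer than $k$ records.

Take as seeds a maximal set of disjoint matching pairs of entities in each $D_j$, and make moves until none applies, ignoring the other stopping conditions. Just before $i$ is explored, all other groups are fully explored and no test remains. The groups and fresh entities inside $D_j$ then partition it into blocks of which no two match; for two fresh entities this follows from maximality. Since $D_j$ is spanned, there is only one block. Thus the groups other than $\{i\}$ are exactly the $D_j$ with more than one entity.

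From then on, every positive test adds one of the $D_j$ to the group of $i$. By the same argument applied to $D$, that group ends as $D$. Consider the first moment at which it has at least $k$ records. It then has fewer than $2k$. Let $\sigma$ consist of the seeds it contains at that moment.

The run $(i,\sigma)$ first builds the same groups $D_j$ from the retained seeds. The entities of the omitted groups are now fresh, but they are never absorbed by move 2. Indeed, in the first run their whole group had failed a test against the same core, because move 1 has priority. So the group of $i$ undergoes the same changes in both runs up to the chosen moment, and $(i,\sigma)$ succeeds. It follows that $X_k$ is at most the number of successful runs.

\emph{Step 3: Conditional probabilities.} Fix a run and condition on its seeds matching. A test reveals only whether the values on a \emph{rectangle} $Q$, the set of record pairs between its two sides, are accepted. If a side of an earlier test meets a side of the present test, it is contained in it. Hence every earlier rectangle is disjoint from $Q$ or contained in $Q$. In the second case the earlier test was negative, since otherwise both sides would be in one group. For the same reason the rectangles of the seeds are disjoint from $Q$.

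Let $Q_1,\dots,Q_j$ be the maximal earlier rectangles in $Q$. They are disjoint, and all that is known about the values on $Q$ is that each $Q_u$ is rejected. Rejection of $Q$ implies this. So the test is negative with conditional probability $e^{-\lambda}$, where
\[
\lambda=\psi(|Q|)-\sum_u\psi(|Q_u|)\ \ge0.
\]
By induction, the values $\lambda$ of all tests inside $Q$, including $Q$ itself, sum to $\psi(|Q|)$. Therefore, for any family of tests,
\begin{equation}\label{eq:hazard}
\sum_{\text{tests in the family}}\lambda\ \le\sum_{Q\text{ maximal in the family}}\psi(|Q|).
\end{equation}

\emph{Step 4: A supermartingale.} Let $\theta(g)$ be the length of $\{y\in[0,Y]:\tau(y)\ge g\}$, which is empty or an interval starting at $0$. Give each test a reward
\[
\rho=\begin{cases}mNk^{-2}s^{-d}&\text{for move 1, where the smaller core has $s$ records,}\\
e^{w\theta(g)}&\text{for move 2 at clock $g$, where the entity has $w$ records.}\end{cases}
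\]
Since $1+(\rho-1)(1-e^{-\lambda})\le\exp((\rho-1)^+\lambda)$, the process
\begin{equation}\label{eq:mart}
\Big(\prod_{\text{positive tests}}\rho\Big)\exp\Big(-\sum_{\text{all tests}}(\rho-1)^+\lambda\Big)
\end{equation}
is a non-negative supermartingale that starts at $1$. We bound the sum in the exponent.

For move 2, write $\rho-1=\int_0^Ywe^{wy}\mathbf 1\{g\le\tau(y)\}\,dy$. Consider the tests of a fresh entity $x$ made at clock at most $\tau(y)$. The maximal ones involve disjoint cores of total size at most $\tau(y)$. By \eqref{eq:hazard} and superadditivity, the values $\lambda$ of these tests sum to at most $\psi(w_x\tau(y))$. So move 2 contributes at most
\[
\int_0^Y\sum_xw_xe^{w_xy}\psi(w_x\tau(y))\,dy=\int_0^YNG(y,\tau(y))\,dy+o(1)k,
\]
where we used $NG(y,\tau(y))\le e^{WY}\Lambda(k)\le Ck$.

For move 1, let the cores have sizes $s\le t\le3k$. By \eqref{eq:poly}, $N\varphi(t)\le t\Lambda(3k)/(3k)\le Ct$. Lemma~\ref{lem:growth} then gives
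\[
\psi(st)\le Cs^d\varphi(t)\le Cs^{d-1}\cdot st/N.
\]
Among the tests with $2^j\le s<2^{j+1}$, the maximal rectangles are disjoint and have total size at most $9k^2$. By \eqref{eq:hazard}, the values $\lambda$ of these tests sum to at most $C2^{j(d-1)}k^2/N$, so they contribute at most $Cm2^{-j}$. In total move 1 contributes at most $Cm$.

\emph{Step 5: The rewards of a successful run.} For every $g\le k$, the initial entities and those that joined at clock at most $g$ hold at least $g$ records. If the clock ever exceeds $g$, this is seen at the first such moment. Otherwise these entities form the whole final group. Writing $g_x$ for the clock at which $x$ joined by move 2, we get
\[
\sum_xw_x\theta(g_x)=\int_0^Y\sum_xw_x\mathbf 1\{g_x\le\tau(y)\}\,dy\ge\int_0^Y\tau(y)\,dy-(2m+1)WY.
\]

A successful run also unites groups exactly $m$ times. Let $s_1\ge\dots\ge s_m$ be the sizes of the smaller cores in these unions. Call a union $s$-large if both cores have at least $s$ records. By induction, a group formed with $u\ge1$ such unions has a core of size at least $(u+1)s$. Hence $s_j\le3k/j$ and $\prod_js_j\le(3ek/m)^m$.

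Markov's inequality for the final value of \eqref{eq:mart} now gives
\[
\P(\text{success}\mid\text{seeds match})\le Ce^{-H(\tau)+o(1)k}\Big[\frac{Ck^2}{mN}\Big(\frac km\Big)^d\Big]^m,
\]
where the last factor is $1$ when $m=0$.

\emph{Step 6: Summing over runs.} There are $N$ roots and at most $(eN^2/m)^m$ sets of $m$ seeds. The seeds match with probability at most $\varphi(W^2)^m\le(C\varphi(1))^m$. With $z=(CN\varphi(1))^{1/(d+2)}k=o(1)k$, we obtain
\[
\E X_k\le CNe^{-H(\tau)+o(1)k}\sum_{m\ge0}(z/m)^{(d+2)m}.
\]
The sum is at most $(\sum_mz^m/m!)^{d+2}=e^{(d+2)z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $n=(1+\varepsilon)N$. Then $n<N^*$, so $B(n)\ge\ell$. Define $h$ by $e^{Wh}=1+\varepsilon/2$. If $(1+\varepsilon)\Lambda(j)\le j$, then by \eqref{eq:shift} the function $\tau$ equal to $j$ on $[0,h]$ and zero afterwards has
\begin{equation}\label{eq:linear}
H(\tau)\ge c_0j,\qquad c_0=\frac{h\varepsilon}{2(1+\varepsilon)}.
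\end{equation}
Let $L=2/c_0$ and $k_0=\lceil L\ell\rceil$. We claim that there are constants $Y,c_1>0$, an integer $k$ with $c\ell\le k\le k_0$ and $(1+\varepsilon)\Lambda(k)\le k$, and a non-increasing $\tau:[0,Y]\to\{0,\dots,k\}$ such that
\begin{equation}\label{eq:gap1}
H(\tau)\ge(1+c_1)\ell.
\end{equation}
If $(1+\varepsilon)\Lambda(k_0)\le k_0$, take $k=k_0$ and use \eqref{eq:linear}. Otherwise Lemma~\ref{lem:barrier} applies to $n$. Take $k=\tau_n(0)$ and $\tau(y)=\tau_n((y-h)^+)$. The conditions on $k$ follow from $k-(1+\varepsilon)\Lambda(k)=a(n,0)\ge c\ell$. By \eqref{eq:shift},
\[
H(\tau)\ge h\,a(n,0)+\int_0^{Y-h}a(n,y)\,dy\ge ch\ell+\ell-C\ell e^{-Y/d},
\]
and a large constant $Y$ proves the claim.

Lemma~\ref{lem:key} and \eqref{eq:gap1} give $\E X_k\le N^{-c_1+o(1)}$. So whp all clusters have fewer than $k$ records.

It remains to count false pairs. We have $(1+\varepsilon)\Lambda(j)\le j$ for all $j\le k$, so Lemma~\ref{lem:key} and \eqref{eq:linear} give $\E X_j\le CNe^{-c_0j/2}$ for $W\le j\le k$. Every cluster with a false pair contains two matching entities, and the expected number of such pairs of entities is at most $CN^2\varphi(1)$. Let $J=(N\varphi(1))^{-1/3}\to\infty$. The expected number of false pairs in clusters with fewer than $k$ records is at most
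\[
CJ^2N^2\varphi(1)+CN\sum_{j\ge J}j^2e^{-c_0j/2}=o(N).\qedhere
\]
\end{proof}

\subsection{Above the Collapse Size}

For the converse it is enough to grow one composite by absorbing single entities. We use the standard bound
\begin{equation}\label{eq:chernoff}
\P(Z\le\E Z-z)\le\exp\big(-z^2/(2W\E Z)\big)\qquad(z\ge0).
\end{equation}
It holds for sums of independent variables in $[0,W]$, and for sums of independent Poisson variables with coefficients in $[0,W]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: Slack in the barrier.} After decreasing $\varepsilon$, we may assume that $\varepsilon\le1/2$ and that $n_0=(1-\varepsilon)N$ exceeds $N^*$. Then $B(n_0)\le\ell$. Put $\kappa=1-\varepsilon/2$ and $n=\kappa N$. Define $h$ by $(1-\varepsilon)e^{Wh}=1-3\varepsilon/4$, and now let $L=8/(h\varepsilon)$ and $k_0=\lceil L\ell\rceil$.

If $\kappa\Lambda(k_0)\le k_0$, then \eqref{eq:shift} gives $a(n_0,y)\ge\varepsilon k_0/4$ on $[0,h]$, and so $B(n_0)\ge2\ell$. This is false. Therefore
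\begin{equation}\label{eq:super}
\kappa\Lambda(k_0)>k_0,\qquad\text{and by \eqref{eq:poly},}\quad N\varphi(1)\ge c\ell^{-d}.
\end{equation}
Also $a(n_0,y)\ge a(n,(y-h)^+)$, so $\ell\ge h\,a(n,0)+B(n)$. By Lemma~\ref{lem:barrier}, either $B(n)<\ell/2$ or $a(n,0)\ge c\ell$. In both cases, for a constant $0<c_2<1$,
\begin{equation}\label{eq:gap2}
B(N)\le B(n)\le(1-c_2)\ell.
\end{equation}

\emph{Step 2: Attempts.} Condition on the values within entities, and discard the $o(N)$ entities that are not spanned. Suppose that all but $o(N)$ entities are available, and that no value between two available entities has been examined. An \emph{attempt} starts a list with the records of one available entity. At time $t=1,2,\dots$ it appends the records of every available unlisted entity that matches the first $t$ listed records. It stops if the list then has only $t$ records. The list is always spanned.

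For each other available entity $x$, generate in advance independent blocks of $w_x$ comparison values, the $t$th to be used against the $t$th listed record. Let $T_x$ be the first $t$ at which the first $t$ blocks together are accepted. The $T_x$ are independent, and $\P(T_x\le t)=\varphi(w_xt)$. Put $Z_t=\sum_xw_x\mathbf 1\{T_x\le t\}$. The attempt can stop at time $t$ only if $Z_t<t$.

\emph{Step 3: Late growth.} Let $b_w=\psi(wk_0)/(\kappa\Lambda(k_0))$. Then $N\sum_w\pi_wwb_w=1/\kappa$, so $b_w\le C/N$. For $t\ge k_0$, Lemma~\ref{lem:growth} and \eqref{eq:super} give $\varphi(wt)\ge1-e^{-tb_w}$. This is at least $(1-\varepsilon/8)tb_w$ when $t\le c_3N$, for a small constant $c_3$. In that range $\E Z_t\ge(1+\varepsilon/4)t$, and \eqref{eq:chernoff} gives $\P(Z_t<t)\le e^{-ct}$. So there is an integer $k_1$ with $k_0\le k_1\le C\ell$ such that
\begin{equation}\label{eq:late}
\P(Z_t<t\text{ for some }k_1\le t\le c_3N)\le N^{-2}.
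\end{equation}

\emph{Step 4: Early growth.} We show that
\begin{equation}\label{eq:early}
\P(Z_t\ge t\text{ for all }t\le k_1)\ge N^{-1+c_2-o(1)}.
\end{equation}
Reserve a fraction $\varepsilon/8$ of the entities of each size, and split the reserve into $b=\lceil\ell^{2/3}\rceil$ nearly equal parts. By \eqref{eq:super}, each part contains an entity with $T_x=1$ with probability at least $c\ell^{-d-1}$. So with probability $N^{-o(1)}$ the reserve contributes at least $b$ to $Z_1$.

From the remaining entities of size $w$, use a Poisson number with mean $(1-\varepsilon/3)\pi_wN$, independently for each $w$. Enough entities exist except with probability $e^{-cN}$. Apart from this negligible event, the numbers with size $w$ and $T_x=t$ are independent Poisson variables. Since $\varphi=1-e^{-\psi}$ and $\psi(Wk_1)=o(1)$, for $t\le k_1$ their means are at least
\[
\mu_{w,t}=n\pi_w\big[\psi(wt)-\psi(w(t-1))\big].
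\]
Let $\xi_{w,t}$ be independent Poisson variables with means $\mu_{w,t}$. It suffices to prove the bound in \eqref{eq:early} for the event
\[
\mathcal E=\Big\{\sum_{s\le t}\sum_ww\,\xi_{w,s}\ge t-b\ \text{ for all }t\le k_1\Big\}.
\]
Choose $\theta_1\ge\dots\ge\theta_{k_1}\ge0$ to maximize
\[
\Phi(\theta)=\sum_{t\le k_1}\Big[\theta_t-\sum_w\mu_{w,t}(e^{w\theta_t}-1)\Big].
\]
A maximizer exists because $\mu_{w,1}>0$. With $\tau(y)=\#\{t:\theta_t>y\}$ we have
\[
\Phi(\theta)=\int_0^\infty[\tau(y)-nG(y,\tau(y))]\,dy\le B(n).
\]
We may add a positive constant to $\theta_1,\dots,\theta_t$, or multiply $\theta$ by any positive number, without leaving the feasible set. So the tilted means $\tilde\mu_{w,t}=\mu_{w,t}e^{w\theta_t}$ satisfy
\begin{equation}\label{eq:kkt}
\nu_t:=\sum_{s\le t}\sum_ww\tilde\mu_{w,s}\ge t\quad(t\le k_1),\qquad\sum_t\theta_t\sum_ww\tilde\mu_{w,t}=\sum_t\theta_t.
\end{equation}
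Let $\tilde\P$ be the law of independent Poisson variables with these means. By the second relation in \eqref{eq:kkt}, its relative entropy with respect to $\P$ is
\[
\sum_{w,t}\big(w\theta_t\tilde\mu_{w,t}-\tilde\mu_{w,t}+\mu_{w,t}\big)=\Phi(\theta).
\]
By the first relation, $(\nu_t-t+b)^2/\nu_t\ge b^2/(2k_1)$, as one checks separately for $\nu_t\le2k_1$ and $\nu_t>2k_1$. Hence \eqref{eq:chernoff} gives $\tilde\P(\mathcal E)\ge1-k_1e^{-c\ell^{1/3}}=1-o(1)$. The data processing inequality for the indicator of $\mathcal E$ gives
\[
\tilde\P(\mathcal E)\ln\frac1{\P(\mathcal E)}\le\Phi(\theta)+\ln2.
\]
Together with \eqref{eq:gap2}, this proves \eqref{eq:early}.

\emph{Step 5: Repetition.} An attempt that stops by time $k_1$ has listed at most $k_1$ entities, and has examined only pairs that meet them. Discard these entities and try again, up to $\lceil N^{1-c_2/2}\rceil$ times. Only $o(N)$ entities are discarded, so \eqref{eq:late} and \eqref{eq:early} hold for each attempt conditionally on the past. By \eqref{eq:early}, whp some attempt passes time $k_1$. By \eqref{eq:late} and a union bound, whp that attempt lists at least $c_3N$ records.
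\end{proof}

\section{Optimal Validation}\label{sec:validation}
By Theorem~\ref{thm:main}, the precision measured on a hold-out set can tend to one even at $99\%$ of the collapse size. Labeled pairs are more informative than this suggests. A validation set contains no composite records, but by pooling its pairs we can estimate $\varphi$.

\begin{theorem}\label{thm:validation}
In the setting of Theorem~\ref{thm:main}, suppose that the rule and $N,d,K,\pi,\varepsilon$ are known. We observe the comparison values of $M$ independent non-matching pairs. If $M/N\to\infty$, there is a test that whp outputs ``safe'' in case (i) and ``collapse'' in case (ii). If $M=O(N)$, no test has this property, even for two independent binary features.
\end{theorem}

Under (A1), $v$ labeled entities supply at least $\binom v2$ such pairs. So it is enough to label $v$ entities with $v/\sqrt N\to\infty$.

\begin{proof}
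Take $Y,k_0,c_1$ from the proof of Theorem~\ref{thm:main}(i). Let $\mathcal T$ be the set of multiples of $\Delta=\lfloor c_1\ell/(2Y)\rfloor$ in $[0,k_0]$. It has bounded size. Let $\hat\varphi(t)$ be the accepted fraction of $\lfloor M/t\rfloor$ disjoint blocks of $t$ observed values, with $\hat\varphi(0)=0$. Define $\hat G$ by putting $\hat\varphi$ in place of $\psi$ in $G$. Output ``safe'' exactly when
\[
\hat B=\int_0^Y\max_{t\in\mathcal T}\big[t-N\hat G(y,t)\big]\,dy\ \ge\ \ell.
\]
Let $B^\circ$ be the same integral with $G$. Rounding $t$ down to $\mathcal T$ lowers $t-NG(y,t)$ by at most $\Delta$. So \eqref{eq:gap1} gives $B^\circ\ge(1+c_1/2)\ell$ in case (i), while \eqref{eq:gap2} gives $B^\circ\le(1-c_2)\ell$ in case (ii).

For $t\le Wk_0$, the variance of $N\hat\varphi(t)$ is at most $C(N/M)\,\ell\cdot N\varphi(t)$. By Chebyshev's inequality, whp
\[
|N\hat G-NG|\le o(1)(\ell+NG)\qquad\text{on }[0,Y]\times\mathcal T.
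\]
A value of $t$ can attain either maximum only if $NG\le k_0$ or $N\hat G\le k_0$, and then the error is $o(\ell)$. Hence $\hat B=B^\circ+o(\ell)$ whp, and the test is correct.

For the lower bound, require agreement on both of two independent features. Let non-matching pairs agree with probabilities $\alpha/N$ and $1/\ell$, and let records of one entity always agree. Then $N\varphi(1)=\alpha/\ell\to0$. We have $\psi(t)\le2\alpha t/N$, so for a small constant $\alpha$ the barrier $B(N/(1-\varepsilon))$ is infinite and case (i) holds. We also have $N\varphi(\lceil\ell\rceil)\ge\alpha\ell/2$, so for a large constant $\alpha$ Lemma~\ref{lem:barrier} gives $B(N/2)\le\ell/2$ and case (ii) holds. If $M=O(N)$, then in both models, with probability bounded away from zero, no observed pair agrees on the first feature. Given this event the observations have the same law in the two models.
\end{proof}

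\section{Applications}\label{sec:apps}

\subsection{Agreement on $r$ of $d$ Features}
The collapse size is easiest to evaluate after rescaling by $\ell$. Put $f_N(x)=N\varphi(\lfloor x\ell\rfloor)/\ell$. For a continuous $f\ge0$ with $f(0)=0$ and $f(x)/x\to\infty$ as $x\to\infty$, put
\[
\beta(f)=\int_0^\infty\sup_{x\ge0}\Big[x-\sum_w\pi_wwe^{wy}f(wx)\Big]dy.
\]

\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:main}, if $\limsup f_N\le f$ pointwise and $\beta(f)>1$, then case (i) holds for some $\varepsilon$. If $\liminf f_N\ge f$ pointwise and $\beta(f)<1$, then case (ii) holds for some $\varepsilon$.
\end{lemma}

\begin{proof}
The $f_N$ are monotone and $f$ is continuous, so the assumed bounds hold uniformly on bounded intervals, where also $\psi\sim\varphi$. In the first case Fatou's lemma gives $\liminf B(\kappa N)/\ell\ge\beta(\kappa f)$. By monotone convergence this exceeds $1$ for some $\kappa>1$, and then $N^*\ge\kappa N$. In the second case choose $L$ with $\Lambda(k_0)\ge2k_0$. For $\kappa\in[1/2,1]$, Lemma~\ref{lem:barrier} confines the maximizers to $[0,k_0]$ and gives $a(\kappa N,y)/\ell\le Ce^{-y/d}$. The reverse Fatou lemma gives $\lim_{\kappa\uparrow1}\limsup_NB(\kappa N)/\ell\le\beta(f)$. So $N^*\le\kappa N$ for some $\kappa<1$.
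\end{proof}

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:main}, let non-matching pairs agree on $d$ features independently, with probabilities $u_j=o(1/\ln N)$. Let two sets of records match when at least $r$ features each have an agreeing pair between them, where $2\le r\le d$. Put
\[
\alpha_r=\frac1r\bigg[\frac{r-1}r\int_0^\infty\Big(\sum_w\pi_ww^{r+1}e^{wy}\Big)^{-1/(r-1)}dy\bigg]^{r-1}.
\]
Conclusion (i) holds if $N\varphi(1)\ln^{r-1}N\le(1-\varepsilon)\alpha_r$, and conclusion (ii) holds if this quantity is at least $(1+\varepsilon)\alpha_r$. If all entities have $w$ records, then $\alpha_r=(r-1)^{2r-2}/(r^rw^{2r})$.
\end{corollary}

Connected components of the same direct matches has no giant cluster until $N\varphi(1)$ is of constant order. Merging thus reduces the usable dataset size by a factor of order $\ln^{r-1}N$.

\begin{proof}
For $t=O(\ell)$, feature $j$ agrees on one of $t$ pairs with probability $(1+o(1))tu_j=o(1)$. Hence $\varphi(t)=(1+o(1))\varphi(1)t^r$. Since $\sup_x(x-Ax^r)=\frac{r-1}r(rA)^{-1/(r-1)}$, we have $\beta(\alpha x^r)=(\alpha_r/\alpha)^{1/(r-1)}$. Apply Lemma~\ref{lem:limit}.
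\end{proof}

\subsection{Jigsaw Percolation}
Jigsaw percolation on independent random graphs with edge probabilities $u_1,\dots,u_r$ is the case $W=1$ in which all $r$ features are required. Here $\varphi(t)=\prod_j(1-(1-u_j)^t)$. The process \emph{percolates} if it ends with one cluster, and this requires each graph to be connected.

\begin{corollary}\label{cor:jigsaw}
Fix $r\ge2$ and $\varepsilon>0$, and suppose $Nu_j-\ln N\to\infty$ for every $j$. Whp the process percolates if $N\ge(1+\varepsilon)N^*$, and does not if $N\le(1-\varepsilon)N^*$. If $\max_ju_j=o(1/\ln N)$, the sharp threshold is
\[
u_1\cdots u_r=\frac{(r-1)^{2r-2}}{r^r\,N\ln^{r-1}N}.
\]
\end{corollary}

For $r=2$ this gives the constant $1/4$ of \cite{CKM}.

\begin{proof}
First let $N\varphi(1)\to0$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:power}, it suffices to show that whp every set of $N-j\ge cN$ vertices, with $j\ge1$, matches some outside vertex. Put $\omega=\min_iNu_i-\ell$. Each outside vertex independently fails to match with probability at most $rN^{-1+j/N}e^{-c\omega}$. So the expected number of exceptional sets is at most
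\[
\sum_{j=1}^N\big(er\,e^{-c\omega}N^{j/N}/j\big)^j=o(1),
\]
because $N^{j/N}/j\le2$ on $[1,N]$ by log-convexity.

By passing to subsequences, it remains to treat $N\varphi(1)\ge c$. Lower the $u_j$ until $N\varphi(1)=1/\ln\ell$, keeping $\omega\to\infty$. This can only increase $N^*$ and hinder percolation, so it suffices to show that the new model is in case (ii). If two of the $u_j$ are at most $\ell^{-1/2}$, then $\varphi(t)\ge ct^2\varphi(1)$ at $t=\lfloor\sqrt\ell\rfloor$, so $N\psi(t)/t\to\infty$ there and, by Lemma~\ref{lem:growth}, beyond. Otherwise $f_N(x)\sim xN\min_ju_j$. In both cases $f_N(x)\to\infty$ for all $x>0$, and Lemma~\ref{lem:limit} applies with $f(x)=x^2$.
\end{proof}

Order the probabilities so that $u_1\le\dots\le u_r$. Cooley and Guti\'errez proved that, up to constant factors, percolation is governed by connectivity and the separate conditions $Nu_1\cdots u_i\,\ell^{i-1}\ge C_i$ for $2\le i\le r$. They conjectured that suitable constants $C_i$ make these conditions sharp \cite[Conjecture 19]{CG}.

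For $r=3$, taking $u_3=1$ forces $C_2=1/4$, and taking equal probabilities forces $C_3=16/27$. Now let $u_1=u_2$, $Nu_1u_2\ell=(1+\varepsilon)/4$ and $u_3=64/(27\ell)$. Both conditions hold with a factor $1+\varepsilon$ to spare, and
\[
f_N(x)\to f(x)=(1+\varepsilon)\frac{x^2}4\big(1-e^{-64x/27}\big).
\]
At $\varepsilon=0$ we have $f(x)<x^2/4$ for all $x>0$, so $\beta(f)>\beta(x^2/4)=1$. By monotone convergence $\beta(f)>1$ also for small $\varepsilon>0$, and then whp the process does not percolate. The threshold is therefore sharp, but separate conditions do not describe it when a probability is of order $1/\ln N$.

\subsection{Dependent Comparisons}
Assumption (A1) is an idealization. For example, exact agreement on a categorical feature is transitive. We now show that, up to a constant factor, $N^*$ remains a safe size when it is the entities and features that are independent.

Suppose that different entities are independent, and that the $d$ features of an entity are independent of each other. Within one feature, the records of an entity may be arbitrarily dependent. Feature $j$ has any symmetric agreement relation such that each record agrees with each fixed value with probability at most $u_j$. Use a closest feature rule on these binary agreements. Let $\varphi$ and $N^*$ be computed as if comparisons and features were independent, with agreement probabilities $u_j>0$.

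\begin{theorem}\label{thm:records}
There is a constant $c_*=c_*(d,W)>0$ such that, in this model, conclusion (i) of Theorem~\ref{thm:main} holds whenever $N\varphi(1)\to0$ and $N\le c_*N^*$.
\end{theorem}

The proof adapts the first moment argument of \cite{AL,BRSS}.

\begin{proof}
Start with every entity merged. A spanned set of $k\ge2$ entities is formed by $k-1$ merges. Each merge is justified by an accepted set $F$ of features, with one agreeing pair of entities for each $j\in F$. For each $j$ these pairs form a forest, with $e_j$ edges say.

By removing leaves one at a time, a given forest is present with probability at most $(W^2u_j)^{e_j}$. There are at most $2^kk^{e_j}$ such forests. So one is present with probability at most $2^k\min(1,kW^2u_j)^{e_j}\le C^kq_j^{e_j}$, where $q_j=1-(1-u_j)^k$. Each accepted $F$ has $\prod_{j\in F}q_j\le\varphi(k)$. Multiply over the independent features, and sum over the at most $2^{d(k-1)}$ sequences of sets $F$. The expected number of spanned sets of $k$ entities is at most
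\begin{equation}\label{eq:first}
\binom NkC^k\varphi(k)^{k-1}\le N\big(CN\varphi(k)/k\big)^{k-1}.
\end{equation}
Let $n=N/(2c_*)$, so that $B(n)\ge\ell$. Lemma~\ref{lem:barrier} with $L=1$ then forces $n\varphi(\lceil\ell\rceil)\le C\ell$. By Lemma~\ref{lem:growth}, $N\varphi(k)/k\le Cc_*$ for all $k\le2\lceil\ell\rceil$. For small $c_*$, the bound \eqref{eq:first} is thus at most $Ne^{-2(k-1)}$ in this range. A cluster with at least $\lceil\ell\rceil$ entities contains a spanned set with between $\lceil\ell\rceil$ and $2\lceil\ell\rceil$ entities, so whp there is none. For each fixed $k\ge2$ the bound \eqref{eq:first} is $o(N)$. By dominated convergence, the expected number of false pairs in the smaller clusters is $o(N)$.
\end{proof}

\section{Conclusions}
Under independent comparisons, the snowball effect is a sharp transition. Its location is determined by the entity sizes and by one curve $\varphi$, at arguments of order $\ln N$. The false match rate $\varphi(1)$ does not determine it. The curve can be estimated by pooling ordinary labeled pairs, so a system can be checked against its intended dataset size before it is run.

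These results are asymptotic. The critical clusters have only logarithmic size, so convergence may be slow, and we have not tested the constants on real data. The exact constant relies on (A1)--(A3) and on bounded entity sizes. With dependent comparisons we proved only a one-sided bound, up to a constant factor. Finding the exact collapse size for transitive features, and for heavy-tailed entity sizes, remains open.

\end{document}
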